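# A Short Proof of Pointwise Wavelet Rates for a Regression Model in Local Hölder Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the theorem of Kou, Huang and Guo on the pointwise risk of a hard thresholding wavelet estimator in regression with multiplicative and additive noise. The design is uniform, and the conditional second moment of the additive noise is known. Boundedness of the response is relaxed to a conditional exponential moment of its square. For local Hölder smoothness $s$ below the bound used to tune the estimator, enough vanishing moments and a large enough threshold constant, the pointwise $L^p$ risk is $O((\ln n/n)^{s/(2s+1)})$ for $1\le p<\infty$. This removes a factor $(\ln n)^{1-1/p}$ from the original bound. The proof integrates one pathwise inequality against one exponential moment, and the same moment gives the rate of the linear estimator. At the two endpoints of the design interval, one of the original centering formulas has to be corrected.

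## 1. Introduction

In the regression model $Y_i=f(X_i)+\varepsilon_i$, wavelet thresholding recovers $f$ without knowledge of its smoothness. Results of this kind, for this model and its Gaussian white noise counterpart, are due to Donoho et al. [1], Delyon and Juditsky [2], Kerkyacharian and Picard [3], and Cai [4].

Chesneau et al. [5] carried the method over to the model

$$Y_i=f(X_i)U_i+V_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

in which $U_i$ is a multiplicative noise, $V_i$ is an additive noise, and the target is $r:=f^2$. They bounded the mean integrated squared error. Kou, Huang and Guo [6] then studied the error at a point $x_0$. Their main result (Theorem 2 of [6]) bounds the $L^p$ risk of a hard thresholding estimator over a local Hölder class by

$$(\ln n)^{1-1/p}\,(\ln n/n)^{s/(2s+1)}.\tag{2}$$

Its proof uses the inequalities of Rosenthal and Bernstein and divides the coefficients into four groups according to their true and empirical sizes.

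In related models the first factor of (2) is known to be unnecessary. See Cai [4], who uses a risk oracle inequality, Cai and Wang [7] for variance functions under fixed design, and Giné and Nickl [8] for densities in the supremum norm. The shortest argument known to us comes from the deterministic view of noise in [1,2]; see also Rigollet and Hütter [9]. On the event that all coefficient errors are small compared with the threshold $\lambda$, a case analysis bounds the error of each thresholded coefficient by $C\min(|\beta|,\lambda)$. These minima are summed on both sides of a critical level. A risk bound then needs a tail inequality for the event and a separate estimate on its complement.

This paper proves the theorem of [6] with less. Thresholding moves a number by at most $\lambda$. Hence the estimator is close to the projection of $r$ at *any* level from which on nothing is retained. This gives one inequality, valid for small and large noise alike, and one exponential moment integrates it. No coefficientwise oracle inequality, tail series, concentration theorem or moment inequality is needed. Under the conditions of Section 2, we obtain (2) without its first factor and with an explicit threshold constant.

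The ingredients are classical. Control through the largest coefficient error, and the disappearance of the fine levels when that error is small, go back to [1,2]. Lemma 1 is the usual Taylor argument (compare Liu and Wu [10]). Lemma 2 combines the Laplace transform computation behind Bernstein's inequality with the usual bound of a maximum by a sum [11]. Both lemmas are proved here. Our contribution is the short route through them.

## 2. Assumptions, Local Hölder Space and Wavelets

The pairs $(X_i,Y_i)$ in (1) are independent and identically distributed, and $U_i$ is independent of $X_i$ and of $V_i$. The function $f$ is defined on $[0,1]$, and we set $r=0$ elsewhere. The hypotheses of [6] are as follows.

- A1: $|Y_1|\le K$ for a constant $K>0$.
- A2: $X_1$ is uniform on $[0,1]$.
- A3: $U_1$ is standard normal.
- A4: $\mathbb E[V_1^2]<\infty$.
- A5: $V_1$ is independent of $X_1$, and $\mathbb E[V_1^2]$ is available to the estimator.
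- A6: $V_1=g(X_1)$ for a known bounded function $g$.

The set H1 consists of A1–A5, and the set H2 consists of A1–A4 and A6. We use only A2 and the following two conditions.

- C1: $\mathbb E[Y_1^2\mid X_1]=r(X_1)+b(X_1)$ for a known function $b\ge0$.
- C2: $\mathbb E[Y_1^4e^{aY_1^2}\mid X_1]\le B$ almost surely, for fixed constants $a,B>0$.

Both hold under H1 or H2. Indeed, A1 gives C2 with $a=K^{-2}$ and $B=eK^4$. If $U_1$ has mean $0$ and variance $1$ and is independent of the pair $(X_1,V_1)$, expanding $Y_1^2$ gives C1, with $b=\mathbb E[V_1^2]$ under A5 and $b=g^2$ under A6. The next remark covers merely pairwise independence.

**Remark 1.** *Taken literally, A1 and A3 force $f(X_1)=0$ almost surely, and then C1 is immediate. To see this, suppose that $\eta=\mathbb P(|f(X_1)|\ge\epsilon)>0$ for some $\epsilon>0$, and choose $R$ with $\mathbb P(|V_1|>R)<\eta$. For every $t>0$, pairwise independence gives*

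$$\mathbb P(|Y_1|\ge\epsilon t-R)\ge\mathbb P(|U_1|>t)\big(\eta-\mathbb P(|V_1|>R)\big)>0,$$

*which contradicts A1.*

*Our proofs do not exploit this degeneracy. With $U_1$ independent of $(X_1,V_1)$, conditions C1 and C2 cover both natural repairs. One keeps A1 and allows any $U_1$ with mean $0$ and variance $1$. The other keeps A3 and replaces A1 by boundedness of $f$ and of $\mathbb E[e^{\gamma V_1^2}\mid X_1]$ for some $\gamma>0$. In the second case, C2 holds for small $a$, because $Y_1^2\le2\|f\|_\infty^2U_1^2+2V_1^2$ and $y^4\le2a^{-2}e^{ay^2}$.*

Fix $x_0\in[0,1]$, a neighborhood $\Omega_{x_0}\subseteq\mathbb R$ of $x_0$, and $L>0$. For $s=N+\delta$, with $N\ge0$ an integer and $0<\delta\le1$, the local Hölder class is

$$H^s(\Omega_{x_0})=\big\{r:\ |r^{(N)}(x)-r^{(N)}(y)|\le L|x-y|^\delta\ \text{ for } x,y\in\Omega_{x_0}\big\}.$$

Suprema over this class are taken over the models satisfying A2, C1 and C2 with the given $a$ and $B$. In such a model, $r$ and $b$ are at most $\sqrt B$ almost everywhere. We write $\lesssim$ for an inequality up to a constant that depends only on the fixed parameters, and not on $n$, the level, the model or the sample. The symbol $\sim$ means $\lesssim$ in both directions.

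Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet. They are bounded, compactly supported and continuous, except in the Haar case, where we take them right-continuous. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and let

$$\alpha_{j,k}=\langle r,\phi_{j,k}\rangle,\qquad\beta_{j,k}=\langle r,\psi_{j,k}\rangle,\qquad P_jh=\sum_k\langle h,\phi_{j,k}\rangle\phi_{j,k}.$$

We assume that $\int x^\ell\psi(x)\,dx=0$ for $0\le\ell\le N$, as is implicit in Lemma 1 of [6]. The following textbook identities [12,13] hold at every point:

$$P_Jr=P_{j_*}r+\sum_{j=j_*}^{J-1}\sum_k\beta_{j,k}\psi_{j,k}\quad(J\ge j_*),\tag{3}$$

$$\langle q,\psi_{j,k}\rangle=0,\qquad P_jq=q\qquad\text{for polynomials $q$ of degree at most }N.\tag{4}$$

Let $\mathcal B_j$ be the set of those $\phi_{j,k}$ and $\psi_{j,k}$ that do not vanish at $x_0$. Then $|\mathcal B_j|\lesssim1$. Each $h\in\mathcal B_j$ is supported within distance $O(2^{-j})$ of $x_0$ and satisfies

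$$\|h\|_2=1,\qquad\|h\|_1\lesssim2^{-j/2},\qquad\|h\|_\infty\lesssim2^{j/2}.$$

**Lemma 1.** *There are constants $j_0$ and $C_0>0$ such that, for $r\in H^s(\Omega_{x_0})$ and $j\ge j_0$,*

*(i) $|\beta_{j,k}|\le C_02^{-j(s+1/2)}$ whenever $\psi_{j,k}\in\mathcal B_j$;*

*(ii) $|P_jr(x_0)-r(x_0)|\lesssim2^{-js}$.*

**Proof.** Let $q$ be the Taylor polynomial of $r$ at $x_0$ of degree $N$. Then $|r(x)-q(x)|\le L|x-x_0|^s$ on a fixed interval around $x_0$. For $j\ge j_0$, this interval contains the support of every $h\in\mathcal B_j$, so

$$|\langle r-q,h\rangle|\lesssim2^{-js}\|h\|_1\lesssim2^{-j(s+1/2)}.$$

Both claims follow, since (4) gives $\beta_{j,k}=\langle r-q,\psi_{j,k}\rangle$ and $P_jr(x_0)-r(x_0)=\sum_k\langle r-q,\phi_{j,k}\rangle\phi_{j,k}(x_0)$. □

## 3. Linear Wavelet Estimator

The linear estimator is

$$\hat r_n^{lin}(x)=\sum_k\hat\alpha_{j_*,k}\phi_{j_*,k}(x),\qquad\hat\alpha_{j,k}=\frac1n\sum_{i=1}^nY_i^2\phi_{j,k}(X_i)-\int_0^1b\,\phi_{j,k}.\tag{5}$$

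Define $\hat\beta_{j,k}$ in the same way, with $\psi_{j,k}$ in place of $\phi_{j,k}$.

**Remark 2.** *Under A6 these are the coefficients of [6]. Under A5, the centering integrals are written in [6] as $\mathbb E[V_1^2]2^{-j/2}$ and $0$. These are their values for basis functions supported in $[0,1]$. So for $0<x_0<1$ and large $n$, our estimators agree at $x_0$ with those of [6].*

*At an endpoint the integrals must be kept. For example, with $\phi=I_{[0,1)}$ and $f=0$, the closed forms make both estimators equal to $-\mathbb E[V_1^2]$ at $x_0=1$, for every $n$.*

For a bounded function $h$, put

$$\xi(h)=\frac1n\sum_{i=1}^nY_i^2h(X_i)-\int_0^1(r+b)h.$$

Then $\hat\alpha_{j,k}-\alpha_{j,k}=\xi(\phi_{j,k})$ and $\hat\beta_{j,k}-\beta_{j,k}=\xi(\psi_{j,k})$. The next lemma is the only probabilistic estimate in the proofs of the two theorems.

**Lemma 2.** *Assume A2, C1 and C2, and let $\theta>0$. Let $\mathcal H$ be a finite nonempty set of functions with $\|h\|_2\le1$ and $\theta\|h\|_\infty\le a$. Then $M=\max_{h\in\mathcal H}|\xi(h)|$ satisfies*

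$$\mathbb E\big[e^{n\theta M}\big]\le2|\mathcal H|\,e^{Bn\theta^2}.$$

**Proof.** Fix $h\in\mathcal H$ and a sign, and set $W_i=\pm\theta Y_i^2h(X_i)$. Then $|W_i|\le aY_i^2$. Since $e^w\le1+w+w^2e^{|w|}$, conditions A2 and C2 give

$$\mathbb E[e^{W_i}]\le1+\mathbb E[W_i]+\theta^2\,\mathbb E\big[h^2(X_i)Y_i^4e^{aY_i^2}\big]\le\exp\big(\mathbb E[W_i]+B\theta^2\big).$$

By A2 and C1, $\pm n\theta\,\xi(h)=\sum_i(W_i-\mathbb E[W_i])$. Independence therefore yields $\mathbb E[e^{\pm n\theta\xi(h)}]\le e^{Bn\theta^2}$. Now sum over $h$ and the two signs. □

In both theorems we may assume that $n$ is large. Indeed, for each fixed $n\ge2$ the estimators at $x_0$ are $O(1+\sum_iY_i^2)$, and $r(x_0)\le\sqrt B$ by continuity. By C2, finitely many values of $n$ affect only the constant.

**Theorem 1.** *Assume A2, C1 and C2. Let $s>0$ and $1\le p<\infty$, and let $\psi$ have vanishing moments up to degree $N$. If $2^{j_*}\sim n^{1/(2s+1)}$, then*

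$$\sup_{r\in H^s(\Omega_{x_0})}\Big\{\mathbb E\big[|\hat r_n^{lin}(x_0)-r(x_0)|^p\big]\Big\}^{1/p}\lesssim n^{-s/(2s+1)}.$$

**Proof.** For large $n$, Lemma 2 applies with $\mathcal H=\mathcal B_{j_*}$ and $\theta=n^{-1/2}$, because $2^{j_*}/n\to0$. It gives $\mathbb E[e^{\sqrt nM}]\lesssim1$, and hence $\mathbb E[M^p]\lesssim n^{-p/2}$. By Lemma 1(ii),

$$|\hat r_n^{lin}(x_0)-r(x_0)|\lesssim2^{j_*/2}M+2^{-j_*s}.$$

Taking $L^p$ norms finishes the proof. □

## 4. Nonlinear Wavelet Estimator

The level in Theorem 1 depends on $s$. The hard thresholding estimator of [6] needs only an upper bound $m>s$. With $t_n=\sqrt{\ln n/n}$, it is

$$\hat r_n^{non}(x)=\sum_k\hat\alpha_{j_*,k}\phi_{j_*,k}(x)+\sum_{j=j_*}^{j_1}\sum_k\hat\beta_{j,k}I_{\{|\hat\beta_{j,k}|\ge\kappa t_n\}}\psi_{j,k}(x),\tag{6}$$

where $2^{j_*}\sim n^{1/(2m+1)}$ and $2^{j_1}\sim n/\ln n$. Since $2^{j_1/2}t_n\lesssim1$, we can fix $c>0$ such that, for all $n\ge2$,

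$$c\,t_n2^{j_1/2}\max(\|\phi\|_\infty,\|\psi\|_\infty)\le a.\tag{7}$$

**Theorem 2.** *Assume A2, C1 and C2, which hold in particular under H1 or H2. Let $0<s<m$ and $1\le p<\infty$, and let $\psi$ have vanishing moments up to degree $N$. If*

$$\kappa\ge1+Bc+\frac{p}{2c}$$

*is fixed, then the estimator (6) satisfies*

$$\sup_{r\in H^s(\Omega_{x_0})}\Big\{\mathbb E\big[|\hat r_n^{non}(x_0)-r(x_0)|^p\big]\Big\}^{1/p}\lesssim\rho_n:=\Big(\frac{\ln n}{n}\Big)^{s/(2s+1)}.$$

**Remark 3.** *This implies the bound (2) of [6], and improves it for $p>1$. The constant $\kappa$ does not depend on $s$, $L$ or $x_0$. Thus one estimator, built on a wavelet with at least $m$ vanishing moments, serves all $s<m$. In Gaussian white noise, $\rho_n$ is the best adaptive pointwise rate (Lepski [14], Brown and Low [15], Cai [4]). We claim no lower bound for model (1).*

**Proof.** Let $\mathcal H=\bigcup_{j=j_*}^{j_1}\mathcal B_j$, so that $|\mathcal H|\lesssim\ln n$, and let $Z=t_n^{-1}\max_{h\in\mathcal H}|\xi(h)|$. Call an integer $J\in[j_*,j_1+1]$ a *cutoff* if (6) retains no wavelet of $\mathcal H$ at a level $j\ge J$.

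- **The error at a cutoff.** If $J$ is a cutoff, then $\hat r_n^{non}(x_0)$ is the expansion (3) of $P_Jr(x_0)$ with perturbed coefficients. Estimation moves each coefficient by at most $Zt_n$, and thresholding moves it by at most $\kappa t_n$. Since $\sum_{j\le J}\sum_{h\in\mathcal B_j}|h(x_0)|\lesssim2^{J/2}$, Lemma 1(ii) gives

$$|\hat r_n^{non}(x_0)-r(x_0)|\lesssim(\kappa+Z)\,t_n2^{J/2}+2^{-Js}.\tag{8}$$

- **Two cutoffs.** Let $J_s$ be the least integer with $C_02^{-J_s(s+1/2)}\le t_n$. Then $2^{J_s}\sim(n/\ln n)^{1/(2s+1)}$, so $t_n2^{J_s/2}\sim2^{-J_ss}\sim\rho_n$. As $0<s<m$, we have $j_0\le j_*\le J_s\le j_1$ for large $n$. Put $u=Z+1-\kappa$.

  If $u<0$, Lemma 1(i) gives $|\hat\beta_{j,k}|\le(1+Z)t_n<\kappa t_n$ for all $\psi_{j,k}\in\mathcal H$ with $j\ge J_s$. So $J_s$ is a cutoff, and (8) bounds the error by $O(\rho_n)$.

  If $u\ge0$, use the trivial cutoff $j_1+1$. Then (8) bounds the error by $O(1+u)$, and $(1+u)^p\lesssim e^{cu}\le n^{cu}$.

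  Consequently, for every sample,

$$|\hat r_n^{non}(x_0)-r(x_0)|^p\lesssim\rho_n^p+n^{c(Z+1-\kappa)}.\tag{9}$$

- **Integration.** By (7), Lemma 2 applies with $\theta=ct_n$. Since $nt_n^2=\ln n$, it reads $\mathbb E[n^{cZ}]\le2|\mathcal H|\,n^{Bc^2}$. By the choice of $\kappa$, and because $s/(2s+1)<1/2$,

$$\mathbb E\big[n^{c(Z+1-\kappa)}\big]\lesssim n^{Bc^2-c(\kappa-1)}\ln n\le n^{-p/2}\ln n\lesssim\rho_n^p.$$

Taking expectations in (9) proves the theorem. □

## 5. Conclusions

Under uniform design and conditions C1 and C2, both theorems of [6] follow from one Taylor estimate and one exponential moment, with the centering at the endpoints read as in Remark 2. For the nonlinear estimator, inequality (8) replaces the classification of coefficients and handles the scaling part and the large-noise event at the same time. The resulting bound has no factor $(\ln n)^{1-1/p}$, and it covers Gaussian multiplicative noise with nonzero bounded $f$ and sub-Gaussian additive noise.

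The proof uses only two properties of the thresholding rule: it moves its argument by at most $\kappa t_n$, and it vanishes on $(-\kappa t_n,\kappa t_n)$. It therefore applies unchanged to soft thresholding. As in [6], the threshold constant depends on $p$ and on a bound for the size of the response.
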